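# Lower Bounds for Budgeted Allocations: Non-uniform Bids and Two-Bidder Keywords

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azar et al. [1] approximate offline budgeted allocation under the assumption that no bid exceeds the smallest budget. They conjecture that their √2 guarantee for uniform prices extends to non-uniform bids. We give two examples, both satisfying this assumption, in which non-uniform bids are harder to round. First, the configuration LP has integrality gap at least $32/(23+3\sqrt[3]{4})>1.152$, even when the budgets are equal and each bidder's bids below the budget add up to at most the budget. For uniform instances of the same kind, the gap is exactly $8/7<1.143$. Second, their √2 algorithm, with the four chain roundings they specify, has ratio at least $17/12>\sqrt2$ on non-uniform instances. Without the assumption, we also show that the uniform problem is NP-hard to approximate within $22/21-\epsilon$ when every keyword has two bidders, improving on $60/59$.

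## 1 Introduction

A search engine that sells advertising must divide its keywords among advertisers who can spend only a limited amount [2]. The offline form of this task is the *Budgeted Allocation* problem. We are given a set $U$ of bidders, a set $V$ of keywords, budgets $B_i$, and bids $0\le b_{ij}\le B_i$. A bidder $i$ who receives the set $S\subseteq V$ pays
$$v_i(S)=\min\Big(B_i,\sum_{j\in S}b_{ij}\Big),$$
and we seek disjoint sets that maximize the total payment. We write OPT for this maximum. An instance is *uniform* if every keyword $j$ has a price $b_j$ with $b_{ij}\in\{0,b_j\}$ for all $i$.

Azar, Birnbaum, Karlin, Mathieu and Nguyen [1] studied the problem under the assumption
$$\max_{i,j}b_{ij}\le\min_i B_i. \tag{A}$$
They obtained a ratio of $3/2$ for non-uniform bids and a ratio of $\sqrt2$ for uniform prices. They also conjectured that their second algorithm achieves $\sqrt2$ in both cases.

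Later work suggested that uniformity makes little difference. The natural linear program has integrality gap $4/3$ in both versions [3, 4]. The algorithms that beat $4/3$ [5, 6] round the stronger *configuration LP*:
$$\max\sum_{i,S}v_i(S)\,y_{iS}\quad\text{s.t.}\quad
\begin{cases}
\sum_S y_{iS}\le1 & \forall i\in U\\
\sum_i\sum_{S\ni j}y_{iS}\le1 & \forall j\in V\\
y\ge0.
\end{cases}$$
As Kalaitzis [6] points out, the worst known instances for both programs are uniform. For the configuration LP, however, those instances violate (A), so they do not limit what can be achieved in the setting of [1].

In this paper, we give lower bounds within that setting, and we find that non-uniform bids do make a difference there.

### 1.1 Our Results

We show that the configuration LP has integrality gap at least
$$\rho=\frac{32}{23+3\sqrt[3]{4}}\approx1.1526$$
on instances with equal budgets, which satisfy (A) (Section 2). Hence no algorithm analyzed against this LP can lower the $3/2$ of [1] below $\rho$.

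Our instances are *simple*: each bidder's bids below the common budget add up to at most that budget. The instances in the hardness proof of [1] are also simple. We prove that the gap on uniform simple instances is exactly $8/7\approx1.1429$. Within this class, the two versions of the problem therefore have different integrality gaps.

Next, we disprove the conjecture of [1] for their Algorithm 2, with the four chain roundings specified there (Section 3). On non-uniform instances satisfying (A), its ratio is at least $17/12$. The bound is against the integral optimum and holds however ties are broken.

Finally, we show that the uniform version is NP-hard to approximate within $22/21-\epsilon$ when every keyword has exactly two bidders (Section 4). These instances need not satisfy (A).

All three results concern restricted instances or a particular algorithm. They do not improve the known gap or hardness for the unrestricted problem.

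### 1.2 Related Work

Andelman and Mansour [7] gave an $e/(e-1)$-approximation. The ratios of [1] were improved to $4/3$ by Chakrabarty and Goel [3] and by Srinivasan [4]. Kalaitzis et al. [5] went slightly below $4/3$ for uniform instances with equal budgets, and for instances with two bidders per keyword. Kalaitzis [6] did so for all instances.

The configuration LP was shown to have gap at least $6/5$ in [3] and at least $(1+\sqrt2)/2$ in [5]. Both examples have bidders whose budget is at most half the largest bid. We know of no earlier gap example designed for (A).

Approximating within $16/15-\epsilon$ is NP-hard [3], even for uniform instances with equal budgets [5]. Viswanathan [8] raised the general bound to $243/227-\epsilon$ under the Unique Games Conjecture, a proof of which has since been announced [9]. These reductions use keywords with more than two bidders. For two bidders per keyword, the best published factor we know is $60/59-\epsilon$ [5].

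Several ingredients of our proofs are borrowed.

- Our main example combines a rescaled piece of the $6/5$ example of [3] with the complete hypergraph, a standard gap instance for coverage problems.
- Our uniform upper bound uses the random matchings of [5, 10] and the coverage estimate of Ageev and Sviridenko [11].
- The tight uniform example has the same graph as a scheduling example of Kalaitzis, Svensson and Tarnawski [12].
- In Section 4, the choice of source problem and the use of two bidders for each variable follow [3]. The new part is the gadget for an equation.

## 2 The Integrality Gap with Equal Budgets

In this section, all budgets are equal to 1. We write LP for the value of the configuration LP. The gap on a class of instances is the supremum of LP/OPT over that class.

**Definition 1.** *An instance with unit budgets is* simple *if $\sum_{j:\,b_{ij}<1}b_{ij}\le1$ for every bidder $i$.*

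**Theorem 2.** *The configuration LP has gap at least $\rho$ on simple instances. On uniform simple instances, its gap is exactly $8/7$.*

### 2.1 High-level Idea

Consider two bidders who share two keywords. The first, whom we call the *owner*, bids $1/2$ on each and so needs both. The second, the *tenant*, bids 1 on each and so needs only one. The LP can satisfy both bidders if the owner also receives half of an outside keyword with bid 1. In an integral allocation of many such pairs, half of the owners get no outside keyword, and each of those pairs loses $1/2$. The resulting gap is $8/7$.

To increase the gap, we give each tenant another way to spend its budget: a bundle of tiny keywords, each wanted by four tenants. The LP uses these bundles at no loss, so it needs fewer outside keywords.

An integral allocation gains much less from the bundles. A tenant who switches to tiny keywords gives up a bid of 1 and returns only $1/2$ to its owner. It must therefore collect more than half of its bundle before the switch pays, and this quickly becomes impossible as more tenants switch. This step depends on the two bidders valuing the shared keyword differently.

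### 2.2 The Construction

Let $n$ be a positive multiple of 8, and let $D=\binom{n-1}{3}$. The instance $I_n$ has owners $r_1,\dots,r_n$, tenants $t_1,\dots,t_n$, and three kinds of keywords.

1. There are $3n/8$ *common* keywords. Every owner bids 1 on each of them.
2. For each $i$ there are two *shared* keywords $h_i$ and $h_i'$. On each of these, $r_i$ bids $1/2$ and $t_i$ bids 1.
3. For each four-element set $Q\subseteq\{1,\dots,n\}$ there is one *tiny* keyword. The tenants $t_i$ with $i\in Q$ bid $1/D$ on it.

All other bids are 0. Each owner has two bids of $1/2$ and each tenant has $D$ bids of $1/D$, so $I_n$ is simple.

**Lemma 3.** *The instance $I_n$ has $\mathrm{LP}=2n$.*

*Proof.* Give owner $r_i$ the set $\{h_i,h_i'\}$ with weight $5/8$, and each single common keyword with weight $1/n$. Give tenant $t_i$ each of $\{h_i\}$ and $\{h_i'\}$ with weight $3/8$, and the set of its $D$ tiny keywords with weight $1/4$.

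Every bidder has total weight 1, and each of its sets has value 1. A common keyword is used with weight $n\cdot\frac1n=1$, a shared keyword with weight $\frac58+\frac38=1$, and a tiny keyword with weight $4\cdot\frac14=1$. Thus the solution is feasible, and its value equals the sum of the budgets. □

**Lemma 4.** *The instance $I_n$ has $\mathrm{OPT}\le\frac{23+3\sqrt[3]{4}}{16}\,n+\frac32$.*

*Proof.* Fix an allocation. Let $Y$ be the set of indices $i$ for which $t_i$ receives $h_i$ or $h_i'$, and write $|Y|=m=\alpha n$.

If $i\in Y$ and $r_i$ receives no common keyword, then $r_i$ pays at most $1/2$. There are at least $m-3n/8$ such indices. Hence the owners pay at most
$$n-\frac12\Big(m-\frac{3n}{8}\Big)=\Big(\frac{19}{16}-\frac{\alpha}{2}\Big)n. \tag{1}$$

The tenants in $Y$ pay $m$ in total. The other tenants pay only for tiny keywords whose set $Q$ is not contained in $Y$. Since $\binom n4/D=n/4$, all the tenants together pay at most
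$$m+\frac n4\left(1-\binom m4\Big/\binom n4\right). \tag{2}$$

Four independent uniform indices all lie in $Y$ with probability $\alpha^4$, and they fail to be distinct with probability at most $6/n$. Therefore $\binom m4/\binom n4\ge\alpha^4-6/n$. Adding (1) and (2), the revenue is at most
$$\Big(\frac{23}{16}+\frac\alpha2-\frac{\alpha^4}{4}\Big)n+\frac32.$$
The concave function $\alpha/2-\alpha^4/4$ is maximized at $\alpha=2^{-1/3}$, where it equals $\frac38\cdot2^{-1/3}=3\sqrt[3]{4}/16$. □

*Proof of Theorem 2.* The first claim follows from Lemmas 3 and 4 by letting $n\to\infty$.

For the second claim, Lemma 6 below shows that the gap is at most $8/7$. To see that this value is attained, take four bidders $u,u',v,v'$. One keyword of price 1 is wanted by $u$ and $u'$, and another by $v$ and $v'$. Each of the four pairs in $\{u,u'\}\times\{v,v'\}$ shares one keyword of price $1/2$. This instance is uniform and simple.

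Each bidder can take its price-1 keyword with weight $1/2$ and its two other keywords together with weight $1/2$. Hence $\mathrm{LP}=4$.

In an integral allocation, some bidder in $\{u,u'\}$ and some bidder in $\{v,v'\}$ miss their price-1 keywords. These two bid on only three keywords of price $1/2$ between them, so together they pay at most $3/2$. Hence $\mathrm{OPT}\le7/2$. □

### 2.3 Rounding Uniform Instances

We use the following result, which is derived from the dependent rounding of Gandhi et al. [10].

**Theorem 5 ([5, Theorem 2]).** *Let $x$ be a fractional matching in a bipartite graph, let $U$ be one side of the graph, and let $u_i=\sum_jx_{ij}$ for $i\in U$. There is a random matching that covers each $i\in U$ with probability $u_i$ and, for every $N\subseteq U$, covers all of $N$ with probability at most $\prod_{i\in N}u_i$.*

*Rounding.* Consider a uniform simple instance, and discard keywords that nobody wants. Call a keyword *large* if its price is 1 and *small* otherwise. Let $N_j$ be the set of bidders who want $j$.

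Take an optimal solution $y$ of the configuration LP. We may assume that each bidder's sets contain only keywords that it wants. We may also replace any set that contains a large keyword by that keyword alone. The numbers $x_{ij}=y_{i\{j\}}$, for large $j$, then form a fractional matching.

Allocate the large keywords according to Theorem 5. Then give each small keyword $j$ to an unmatched bidder in $N_j$, if there is one.

*Analysis.* We charge the loss on each small keyword to the large keywords held by its bidders.

**Lemma 6.** *The expected revenue of this rounding is at least $\frac78\,\mathrm{LP}$.*

*Proof.* In this proof, $j$ ranges over small keywords. Since the instance is simple, no unmatched bidder exceeds its budget. The expected revenue $R$ therefore satisfies
$$R\ge\sum_iu_i+\sum_jb_j\Big(1-\prod_{i\in N_j}u_i\Big).$$

Let $z_j$ be the total weight of the sets containing $j$. Bidder $i$ puts weight at most $1-u_i$ on sets of small keywords. Thus
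$$\mathrm{LP}=\sum_iu_i+\sum_jb_jz_j,\qquad z_j\le\min\Big(1,\sum_{i\in N_j}(1-u_i)\Big).$$

Simplicity also gives $\sum_iu_i\ge\sum_jb_j\sum_{i\in N_j}u_i$. Combining these facts,
$$R-\frac78\,\mathrm{LP}\ge\sum_jb_j\Big(\frac18\sum_{i\in N_j}u_i+1-\prod_{i\in N_j}u_i-\frac78z_j\Big).$$

Fix $j$, and let $d=|N_j|$ and $A=\sum_{i\in N_j}(1-u_i)\in[0,d]$. By the AM–GM inequality, the expression in parentheses is at least
$$g(A)=\frac{d-A}{8}+1-\Big(1-\frac Ad\Big)^d-\frac78\min(1,A).$$
The function $g$ is concave on $[0,1]$ and on $[1,d]$, so it suffices to check three points.

1. *Case $A=0$.* Here $g(0)=d/8$.
2. *Case $A=d$.* Here $g(d)=1/8$.
3. *Case $A=1$.* Here $g(1)=d/8-(1-1/d)^d$. This equals $1/8$ for $d=1$ and $0$ for $d=2$. For $d\ge3$ it is at least $3/8-1/e>0$.

Hence $g\ge0$ on $[0,d]$, and the lemma follows. □

## 3 A Counterexample for the √2-Approximation Algorithm

In this section, we show that Algorithm 2 of [1] loses its guarantee on non-uniform bids. We first recall the parts of the algorithm that we need.

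The algorithm starts from an optimal solution of the relaxation
$$\max\sum_i\min\Big(B_i,\sum_jb_{ij}x_{ij}\Big)\quad\text{s.t.}\quad\sum_ix_{ij}\le1\ \ \forall j,\qquad x\ge0. \tag{3}$$
It works on the bipartite support graph of $x$, in which the edge $\{i,j\}$ has weight $b_{ij}x_{ij}$. A bidder is *saturated* if its total weight reaches its budget. It is *active* if it is adjacent to a keyword of degree at least 2.

Before each step, the graph is turned into a forest with at most one unsaturated bidder in each tree. A graph that already has this form is left alone. Each tree is rooted at its unsaturated bidder, or at any bidder if all are saturated.

A *$k$-chain* is a downward path through $k$ bidders joined by keywords of degree 2. For every bidder on it except the first, all adjacent keywords off the path must have degree 1. Each step of the algorithm rounds one of four structures:

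- a tree consisting of a 2-chain;
- a 3-chain;
- two 2-chains with the same first bidder;
- a structure around a keyword of degree at least 3.

When no active bidder remains, each keyword is allocated to its only neighbor.

Only 3-chains will be rounded in our example. For a 3-chain $i_1,j_1,i_2,j_2,i_3$, Section 3.1 of [1] prescribes a choice among the four roundings in Figure 3 of that paper.

1. Delete $\{i_1,j_1\}$ and $\{i_3,j_2\}$.
2. Delete $\{i_2,j_1\}$ and $\{i_2,j_2\}$.
3. Delete $\{i_1,j_1\}$ and $\{i_2,j_2\}$, and raise the weight of $\{i_2,j_1\}$ as far as the keyword and the budget allow.
4. Delete $\{i_2,j_1\}$ and $\{i_3,j_2\}$, and raise the weight of $\{i_2,j_2\}$ in the same way.

The *loss* of a rounding is the decrease in total weight. Its *accountable amount* is the decrease in the total weight at active bidders. The algorithm picks a rounding with the smallest ratio of loss to accountable amount.

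**Theorem 7.** *For every $\delta>0$, there is a non-uniform instance satisfying (A) on which every execution of Algorithm 2 of [1], with the four roundings above, has approximation ratio at least $17/12-\delta$.*

### 3.1 The Instance

Let $K\ge4$ be even, let $0<\epsilon\le1/20$, and let $H=17-2\epsilon$. There is a central bidder $c$ with budget $KH/2$. For $k=1,\dots,K$ there are bidders $u_k$ and $v_k$ with budget 17, and five keywords. The table gives their nonzero bids and a fractional solution $x^*$. Indices are taken modulo $K$.

| Keyword | Bids | Allocation in $x^*$ |
|---|---|---|
| $p_k$ | $H$ by $c$; $6$ by $u_k$ | half to each |
| $q_k$ | $17$ by $u_k$; $17$ by $v_k$ | $7/17$ to $u_k$; $10/17$ to $v_k$ |
| $e_k$ | $7$ by $v_k$; $7-\epsilon$ by $u_k$ | all to $v_k$ |
| $f_k$ | $4$ by $u_k$ | all to $u_k$ |
| $g_k$ | $3$ by $u_k$; $3-\epsilon$ by $u_{k+1}$ | all to $u_k$ |

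The largest bid and the smallest budget are both 17, so (A) holds.

**Lemma 8.** *Ignoring pairs with bid 0, the solution $x^*$ is the unique optimum of (3). Moreover, $\mathrm{OPT}\ge(42.5-3\epsilon)K$.*

*Proof.* The solution $x^*$ saturates every bidder, so every optimal solution must do the same.

Take an optimal solution and sum its edge weights, multiplying those at $c$ by $6/H$. Saturation makes this sum at least $3K+34K=37K$. On the other hand, the five keywords with index $k$ contribute at most $6+17+7+4+3=37$.

Equality therefore holds throughout. Every keyword is fully allocated, the bids $7-\epsilon$ and $3-\epsilon$ are unused, and every bidder's weight equals its budget. It follows that $v_k$ receives $e_k$ and exactly $10/17$ of $q_k$. Then $u_k$ has weight 14 from $q_k$, $f_k$ and $g_k$, so it receives exactly half of $p_k$. This proves uniqueness.

For the bound on OPT, give $q_k$ to $v_k$, and give $e_k$ and $f_k$ to $u_k$. For odd $k$, give $p_k$ to $u_k$ and $g_k$ to $u_{k+1}$. For even $k$, give $p_k$ to $c$ and $g_k$ to $u_k$. Then each $v_k$ pays 17, each $u_k$ pays at least $17-2\epsilon$, and $c$ pays $(8.5-\epsilon)K$. □

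*Proof of Theorem 7.* By Lemma 8, the algorithm starts from $x^*$. The support of $x^*$ is a tree made of the $K$ branches $c,p_k,u_k,q_k,v_k$ and some keywords of degree 1.

At the first step, $c$ is adjacent to at least four keywords of degree 2, so it can lie on a chain only as the first bidder. Whichever root is chosen, the only structures available for rounding are thus the 3-chains $c,p_k,u_k,q_k,v_k$.

The edge weights along such a chain are $8.5-\epsilon$, $3$, $7$ and $10$. As long as another branch keeps $c$ active, the four roundings behave as follows.

| Rounding | Loss | Accountable amount | Ratio |
|---|---|---|---|
| 1 | $18.5-\epsilon$ | $42.5-\epsilon$ | $>5/17$ |
| 2 | $10$ | $34$ | $5/17$ |
| 3 | $12.5-\epsilon$ | $42.5-\epsilon$ | $<5/17$ |
| 4 | $10$ | $34$ | $5/17$ |

The algorithm therefore chooses rounding 3. This detaches the branch from $c$ and makes $u_k$ and $v_k$ inactive. In the output, $u_k$ receives $p_k$, $f_k$ and $g_k$ and pays 13, while $v_k$ pays 17.

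The graph remains a forest with at most one unsaturated bidder in each tree, and $c$ is now the root of its tree. The same step repeats until one branch is left. In that last branch, the two bidders pay at most 17 each, and $c$ receives at most one keyword.

The revenue is thus at most $30(K-1)+51=30K+21$. By Lemma 8, the approximation ratio is at least
$$\frac{(42.5-3\epsilon)K}{30K+21},$$
which tends to $17/12$ as $K\to\infty$ and $\epsilon\to0$. □

None of the four roundings adds weight at $i_1$. The informal description in Section 2.3 of [1] could also be read as refilling any unused budget of $i_1$, and Theorem 7 does not cover that variant. The step-by-step charging argument fails for it as well, however. At the first step all bidders are saturated, so no such refill is possible, and all four ratios in the table exceed the required bound of $1-1/\sqrt2$.

## 4 Hardness with Two Bidders per Keyword

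The chains rounded in [1] consist of keywords with two bidders each. In this section, we strengthen the hardness bound for instances in which all keywords are of this kind. We reduce from linear equations modulo 2.

**Theorem 9 ([13]).** *For every $\delta\in(0,1/4)$, the following problem is NP-hard. Given $m$ linear equations modulo 2 with three variables each, distinguish the case where some assignment satisfies at least $(1-\delta)m$ equations from the case where no assignment satisfies more than $(1/2+\delta)m$.*

**Theorem 10.** *For every $\epsilon>0$, the uniform version of Budgeted Allocation, without assumption (A), is NP-hard to approximate within $22/21-\epsilon$. This holds even when every keyword has exactly two bidders.*

*Proof.* By negating one variable where necessary, write each equation as $\ell_1\oplus\ell_2\oplus\ell_3=0$ for three literals.

For a variable $x$ with $d_x$ occurrences, create two *literal bidders* $[x]$ and $[\bar x]$, each with budget $d_x$. They share a *variable keyword* of price $d_x$.

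For each equation $E$, create a bidder $P_E$ with budget 2 and a bidder $Q_E$ with budget 3. They share an *equation keyword* of price 2. For each literal $\ell$ of $E$, create two *unit keywords* of price 1. One is shared by $[\ell]$ and $P_E$, and the other by $[\bar\ell]$ and $Q_E$.

Every keyword has two bidders. Each of $[x]$ and $[\bar x]$ wants exactly $d_x$ unit keywords, and the budgets of the literal bidders sum to $6m$. We claim that
$$\mathrm{OPT}=11m-s, \tag{4}$$
where $s$ is the smallest number of equations violated by any assignment.

Consider any allocation. We may assume that each keyword goes to one of its two bidders. Call a literal true if its bidder holds the variable keyword. This defines an assignment. We now make two changes, neither of which lowers the revenue.

1. Give each false literal's bidder all the unit keywords it wants. Each move gains 1, because this bidder's total stays within its budget. The previous holder loses at most 1.
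2. Give each unit keyword of a true literal's bidder to the equation bidder that shares it. The literal bidder remains saturated by its variable keyword.

After these changes, the literal bidders pay $6m$. If $t$ literals of $E$ are true, then $P_E$ holds $t$ unit keywords and $Q_E$ holds $3-t$. Their joint payment depends on who holds the equation keyword.

| $t$ | Held by $P_E$ | Held by $Q_E$ | Maximum |
|---|---|---|---|
| 0 | $2+3$ | $0+3$ | 5 |
| 1 | $2+2$ | $1+3$ | 4 |
| 2 | $2+1$ | $2+3$ | 5 |
| 3 | $2+0$ | $2+2$ | 4 |

The maximum is 5 when $E$ is satisfied and 4 when it is violated. Thus no allocation earns more than $11m-s$. Conversely, a best assignment gives an allocation of the form above, and placing each equation keyword optimally earns exactly $11m-s$. This proves (4).

In the first case of Theorem 9 we have $\mathrm{OPT}\ge(11-\delta)m$, and in the second we have $\mathrm{OPT}\le(10.5+\delta)m$. For small enough $\delta$, the ratio of these bounds exceeds $22/21-\epsilon$. □
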